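# The Worst-Case Cost of Bilinear Separation in n-Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bennett and Mangasarian separate two point sets in $R^n$ by two planes through a bilinear program, which they process by a finite sequence of linear programs. The worst-case length of this sequence, over data and starting points, is determined here for their uncoupled program. For $N$ points in fixed dimension $n\ge3$, with each linear program solved to optimality, it is $\Theta(N^n)$. This is also the cost of an exhaustive search for a global solution. The lower bound is attained by sets in general position that are separable by two parallel planes. It extends to every method that draws each block of variables from the convex hull of its starting value and its earlier linear programming solutions, including the Frank-Wolfe algorithm. If linear programs may be abandoned early, but never with an increase of the objective, the worst case is $\Omega(N^{n-1})$ for every pivot rule. Both lower bounds become exponential when $N$ is a suitable linear function of $n$.

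## 1 Introduction

Let $\mathcal A$ and $\mathcal B$ be disjoint nonempty sets in $R^n$, with $N$ points in all, whose union affinely spans $R^n$. How many linear programs can the method of Bennett and Mangasarian [3] solve while it looks for two planes that separate them? The method works on the polyhedron

$$\mathcal X=\{(h,z)\mid h \text{ affine on } R^n,\ \ h(a)\ge2\ \ (a\in\mathcal A),\ \ z_b\ge h(b),\ z_b\ge0\ \ (b\in\mathcal B)\}$$

and on the uncoupled bilinear program

$$\min\ \{\langle x,y\rangle:=zz'\mid x=(h,z)\in\mathcal X,\ y=(h',z')\in\mathcal X\}.\tag{1}$$

This is program (13) of [3], written with $h(b)=wb-\gamma+1$. Its minimum is zero exactly when an intersection of two halfspaces strictly separates $\mathcal A$ from $\mathcal B$. Algorithm UBPA of [3] minimizes over $x$ and $y$ in turn, and UBPA1 is a parallel version of it. By [3, Theorem 2.1], UBPA stops at a stationary point, because there are only finitely many vertices.

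We show that this counting argument cannot be improved. The polyhedron has at most $2\binom Nn$ vertices, and one linear program for each vertex solves (1) globally. For fixed $n\ge3$, UBPA can need a constant fraction of that number merely to reach a stationary point.

Separation by two planes is NP-complete [4, 9] and W[1]-hard with respect to the dimension [6]. These results concern global solutions, and do not bound the time needed to reach a stationary point. Alternating minimization goes back to the mountain climbing procedure of Konno [8]. Exponential runs of it on a product of cubes follow from the long transients of symmetric threshold networks [7]. For the simplex method, deformed products give paths of length $\Theta(N^{\lfloor n/2\rfloor})$ on polytopes with $N$ facets [1]. Related constructions give exponential bounds for regularization paths of support vector machines [5] and for the active-set method [2]. We know of no earlier lower bound of this kind for (1). The obstacle is that (1) has no free coefficients: the weight that a point carries for one plane is dictated by its distance from the other plane.

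Our examples use three known ideas. The first is to make an algorithm follow a fine polygonal approximation of a parabola, as Bach, Disser, Huiberts and Mosis [2] do. The second is Yarotsky's expansion of the parabola in sawtooth functions [11]. The third is the use of hyperplanes with alternating tilts, by which Rörig, Witte and Ziegler [10] obtain zonotopes with plane sections of the largest possible order. What we add is a reduction that realizes such structures by unweighted separable point sets, and a resetting device that gains the last factor of $N$ within the limits of that reduction.

Section 2 gives the upper bound and describes the algorithms covered. Section 3 contains the reduction (Theorem 3.1), and Section 4 the lower bounds (Theorems 4.1 and 4.2). The parabola is constructed in the Appendix.

Our notation is as follows. Scalar products are written by juxtaposition, and $a_+=\max\{a,0\}$. A function $(\nu u-\beta)_+$ of a vector $u$ is called a *hinge* with *normal* $\nu$. Distances, written dist, are in the 1-norm. A function is *coercive* if it tends to $+\infty$ with the norm of its argument.

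## 2 Vertex Count and Two Classes of Algorithms

A point $(h,z)\in\mathcal X$ is **reduced** if $\min_{\mathcal A}h=2$ and $z_b=h(b)_+$ for all $b\in\mathcal B$. A pair $(x,y)$ is **stationary** if $x$ minimizes $\langle\cdot,y\rangle$ and $y$ minimizes $\langle x,\cdot\rangle$ on $\mathcal X$. This is the minimum principle condition of [3]. Every global solution satisfies it.

**Proposition 2.1 (Upper bound)** *Every vertex of $\mathcal X$ is reduced, and there are at most $2\binom Nn$ vertices. If its linear programs are solved to optimality, UBPA solves at most $4\binom Nn+2$ of them.*

**Proof.** Let $(h,z)$ be a vertex. Each $z_b$ occurs in an active constraint, so $z_b=h(b)_+$. Some $a\in\mathcal A$ has $h(a)=2$, since otherwise $(1\pm\epsilon)(h,z)$ would be feasible for small $\epsilon$.

The points of $\mathcal A$ with $h=2$ and the points of $\mathcal B$ with $h=0$ together span $R^n$ affinely. Otherwise $h$ could be moved both ways along an affine function vanishing on them, with $z$ following linearly. Extend $a$ to an affine basis by $n$ of these points. The affine functions with the prescribed values at those $n$ points form a line, and $h$ is an endpoint of the part of this line that satisfies $\min_{\mathcal A}h\ge2$. Hence each $n$-subset accounts for at most two vertices.

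After each completed iteration of UBPA the objective equals $\min_y\langle x^i,y\rangle$. It decreases strictly, so no vertex $x^i$ recurs. Each iteration, including the final unsuccessful one, solves two linear programs. □

The lower bounds apply to two general schemes.

**Algorithm 2.1 (Hull method)** *Start with the lists $\mathcal P=\{x^0\}$ and $\mathcal Q=\{y^0\}$. In one step do either of the following:*

- *Choose $y\in\operatorname{conv}\mathcal Q$ and add to $\mathcal P$ a vertex that minimizes $\langle\cdot,y\rangle$ on $\mathcal X$.*
- *Choose $x\in\operatorname{conv}\mathcal P$ and add to $\mathcal Q$ a vertex that minimizes $\langle x,\cdot\rangle$ on $\mathcal X$.*

*Stop when $\operatorname{conv}\mathcal P\times\operatorname{conv}\mathcal Q$ contains a stationary pair.*

This scheme covers UBPA and UBPA1 with exact solution of the linear programs. It also covers simplicial decomposition, and the Frank-Wolfe algorithm BPA of [3] applied to (1) with any step lengths in $[0,1]$. A Frank-Wolfe subproblem splits into two steps.

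**Algorithm 2.2 (Descent method)** *Start with reduced points $x^0,y^0$. In one step replace $(x,y)$ by any pair $(x',y')$ of reduced points such that*

$$\max\{\langle x',y\rangle,\ \langle x,y'\rangle,\ \langle x',y'\rangle\}\le\langle x,y\rangle .$$

*Stop at a stationary pair.*

This scheme covers the partial minimization allowed in [3], under any pivot rule, provided that no subproblem returns a vertex worse than the current point. An iteration of UBPA is then two steps, and an iteration of UBPA1 is one.

## 3 Reduction of Model Problems to Bilinear Separation

Let $n\ge2$ and $d=n-1$. We work with two vectors $u=(s,p)$ and $v=(t,p')$ in $R\times R^d$, and call $s$ and $t$ their **positions**. The unit vectors of $R\times R^d$ are $e^0,e^1,\dots,e^d$. The model problem is to minimize

$$f(u,v)=F_1(u)+F_2(v)-st,\tag{2}$$

where $F_1$ and $F_2$ are of the following kind.

**Definition 3.1 (Admissible function)** *Let $\alpha$ and $\omega$ be nonzero linear functionals on $R\times R^d$ with $\alpha(e^0)=0$ and $\omega(e^0)\ne0$. A hinge with normal $\nu$ is admissible if*

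$$\omega(\nu)=\alpha(\nu)\,|\alpha(\nu)|\ne0.\tag{3}$$

*A function $F(s,p)$ is admissible of type $(m,k)$ if it is the sum of $k$ admissible hinges and a maximum of $m$ affine functions of $s$, and if it is coercive in $p$ for fixed $s$.*

Condition (3) expresses the fact that the location of a data point determines its weight.

**Theorem 3.1 (Realization by separable sets)** *Let $F_1,F_2$ be admissible of type $(m,k)$ for the same $\alpha,\omega$. Let $U\subset R\times R^d$ be a closed cube, and let $\xi>0$. There are sets $\mathcal A$ of $2m$ points and $\mathcal B$ of $2k+2$ points in $R^n$, together in general position, such that $\mathcal A$ lies strictly between two parallel planes and $\mathcal B$ strictly outside them. For these sets there are maps $X,Y$ from $U$ to the reduced points of $\mathcal X$, and constants $K_0$ and $K_1>0$, with the following properties.*

*(a) For all $u,v\in U$,*
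$$\big|K_1\langle X(u),Y(v)\rangle-K_0-f(u,v)\big|<\xi .$$

*(b) Let $y\in\mathcal X$ and $u^\circ\in U$ satisfy $\langle X(u^\circ),y\rangle<\langle X(u),y\rangle$ for all $u$ on the boundary of $U$. Then every reduced $x$ with $\langle x,y\rangle\le\langle X(u^\circ),y\rangle$ belongs to $X(U)$. The same holds for $Y$.*

**Proof.** The functionals $\alpha,\omega$ are independent. For this proof, choose coordinates $\nu=(\nu_0,\dots,\nu_d)$ for normals with $\nu_0=\alpha(\nu)$ and $\nu_1=\omega(\nu)$. Use the dual coordinates $u=(u_0,\bar u)$, so that scalar products are unchanged. Then $e^0=(0,c)$ with $c_1\ne0$, and $s=c\bar u$.

By the identity $a_+=(-a)_++a$ we can write

$$F_1(u)=\max_{1\le j\le m}(\ell^ju+\gamma_j)+\sum_{i=1}^k(\beta_i-\nu^iu)_+,\qquad \nu^i_0>0 .$$

The vectors $\ell^j$ differ by multiples of $e^0$, so they have a common zeroth coordinate $\ell_0$. Letting $u_0\to+\infty$ with $\bar u$ fixed, coercivity gives $\ell_0>0$. By (3), $\nu^i=\chi^i_1(1,\chi^i)$ for some $\chi^i\in R^d$ with $\chi^i_1>0$. Treat $F_2$ in the same way, and mark its data by primes.

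*The planes.* Let $r$ be large and put

$$\epsilon=\frac1{2r^4},\qquad Z=r^3,\qquad D=2Z^2-\frac{c_1^2}{4\epsilon}.$$

All $O$-terms refer to $r\to\infty$ and are uniform for $u,v\in U$. Write points of $R^n$ as $(\chi,\zeta)\in R^d\times R$, and call $\zeta$ the height. Define

$$h_u(\chi,\zeta)=\zeta-\chi_1/2-\epsilon(u_0+\bar u\chi),\qquad h'_v(\chi,\zeta)=h_v(-\chi,\zeta).$$

*The set $\mathcal B$.* For each hinge of $F_1$ take the point $b=(\chi^i,\ \chi^i_1/2+\epsilon\beta_i/\chi^i_1)$. Then $h_u(b)=\epsilon(\beta_i-\nu^iu)/\chi^i_1$ and $h'_v(b)=\chi^i_1+O(\epsilon)$, so that

$$h_u(b)_+h'_v(b)_+=\epsilon(\beta_i-\nu^iu)_++O(\epsilon^2).$$

For each hinge of $F_2$ construct the corresponding point and reflect it by $\chi\mapsto-\chi$. Add the two points $(\pm r^2c,Z)$. Both $h_u$ and $h'_v$ are positive at these two points, and the two products add up to

$$2(Z-\epsilon u_0)(Z-\epsilon v_0)-\epsilon^{-1}(c_1/2+\epsilon s)(c_1/2+\epsilon t).$$

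Put

$$L^j(u)=2Z\epsilon u_0+c_1s/2+\epsilon(\ell^ju+\gamma_j),\qquad L=\max_jL^j(u),$$

and define $L'$ likewise from $F_2$ and $v$. Both $L$ and $L'$ are $O(1)$. Adding all contributions gives

$$P:=\sum_{b\in\mathcal B}h_u(b)_+h'_v(b)_+=D-L-L'+\epsilon f(u,v)+O(\epsilon^2).\tag{4}$$

*The set $\mathcal A$.* Let $M=2Z+\ell_0$ and write $\ell^j=(\ell_0,\bar\ell^j)$. For $j=1,\dots,m$ take the point $a^j=(\psi^j,\zeta^j)$, where

$$\psi^j=\frac1M\Big(\frac{c_1}{2\epsilon}\,c+\bar\ell^j\Big),\qquad \zeta^j=\frac{\psi^j_1}2+\frac{D-\epsilon\gamma_j}M .$$

Substitution gives $h_u(a^j)=(D-L^j(u))/M$, and

$$\psi^j_1=\frac{rc_1^2}2+o(1),\qquad \zeta^j=\frac{2Z^2+O(1)}{M}=Z-\frac{\ell_0}2+o(1).\tag{5}$$

Construct $m$ further points from $F_2$ and reflect them. By (5), $h_u$ is larger at the reflected points than at the $a^j$, by $rc_1^2/2+O(1)$. The reverse holds for $h'_v$. Therefore

$$\min_{\mathcal A}h_u=(D-L)/M>0,\qquad \min_{\mathcal A}h'_v=(D-L')/M'>0 .$$

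The points that represent hinges have bounded height, and the other two points of $\mathcal B$ have height $Z$. Since $\ell_0,\ell'_0>0$, (5) shows that two horizontal planes separate the sets as claimed.

*Property (a).* Let $X(u)$ and $Y(v)$ be the reduced points whose affine functions are positive multiples of $h_u$ and $h'_v$. By (4), and because $\epsilon D/r^2\to1$,

$$\frac{D}{4MM'}\langle X(u),Y(v)\rangle=\frac{DP}{(D-L)(D-L')}=1+\frac\epsilon D\Big(f(u,v)+O(r^{-2})\Big).$$

This gives (a) for large $r$. The strict inequality (a), the positivity of $h_u,h'_v$ on $\mathcal A$, and the separation all survive small perturbations of the points. We may therefore make the points distinct and put them in general position.

*Property (b).* The cone $\{\lambda h_u\mid\lambda\ge0,\ u\in U\}$ is closed in the space of affine functions. Its nonzero boundary points are the positive multiples of the $h_u$ with $u$ on the boundary of $U$. Suppose that the affine function of $x$ lies outside this cone. Then the segment from $X(u^\circ)$ to $x$ contains a point whose affine function is on the boundary of the cone. That point is feasible, so its function is nonzero, and its cost against $y$ is at most $\langle X(u^\circ),y\rangle$. Scaling it down and lowering $z$ until it is reduced does not raise the cost. The result is some $X(u)$ with $u$ on the boundary of $U$, contrary to the hypothesis. □

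We next need an admissible function that imitates a parabola. For an integer $q\ge2$ put

$$\eta=q^{1-d},\qquad Q=[0,q]^d .$$

Let $g$ be the piecewise linear function that interpolates $\tau^2/2$ at the multiples of $\eta$. Thus $0\le g(\tau)-\tau^2/2\le\eta^2/8$.

**Lemma 3.1 (Admissible parabola)** *Let $\xi>0$. There are functionals $\alpha,\omega$ with*

$$\alpha(e^0)=0,\qquad\omega(e^0)=1-q,\qquad\alpha(e^1)=\omega(e^1)=1,$$

*independent on the span of $e^1,e^2$ if $d\ge2$, and a sum $G(p)$ of $d(q+2)$ admissible hinges, with the following property. For each $\tau\in[0,q]$,*

$$G(p)-\tau p_1\ge-g(\tau)-\xi+\tfrac12\eta^2\operatorname{dist}(p,Q)\qquad\text{for all }p,$$

*and some $p(\tau)\in Q$ satisfies $G(p(\tau))-\tau p_1(\tau)\le-g(\tau)+\xi$ and $|p_1(\tau)-\tau|\le\eta/2$.*

**Proof.** See the Appendix. □

The hinge $q(s-p_1)_+$ is also admissible, since its normal has $\alpha=-q$ and $\omega=-q^2$. Put

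$$H(s,p)=G(p)+q(s-p_1)_+,\qquad u(\tau)=(p_1(\tau),p(\tau)).$$

For $\tau\in[0,q]$ the lemma gives

$$H(s,p)-\tau s\ge-g(\tau)-\xi+\tfrac12\eta^2\operatorname{dist}(p,Q)+\min\{\tau,q-\tau\}\,|s-p_1|,\tag{6}$$

$$H(u(\tau))-\tau p_1(\tau)\le-g(\tau)+\xi.\tag{7}$$

## 4 Lower Bounds

With $F_1=F_2=H$, the best reply to a position inside $[0,q]$ is almost the same position. A small linear term then makes the two positions cross this interval in about $q/\eta=q^{n-1}$ steps. The first example repeats the crossing $q$ times with the same function $G$. Each repetition costs only ten more points.

**Theorem 4.1 (Lower bound for hull methods)** *Let $n\ge3$ and $q\ge2$ be integers. There are sets $\mathcal A,\mathcal B\subset R^n$ with $(2n+8)q+4n-2$ points in all, in general position and separable by two parallel planes, and a starting pair from which every hull method takes at least $\lfloor q^n/4\rfloor$ steps.*

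**Proof.** Apply Lemma 3.1 with $\xi=\eta^2/16$.

*Resetting hinges.* We need admissible normals that have positive $s$-components and that cancel the $p$-component of the normal of $q(s-p_1)_+$. Since $d\ge2$, there is a vector $\rho$ in the span of $e^1,e^2$ with $\alpha(\rho)=0$ and $\omega(\rho)=1$. Put

$$(a_1,a_2,a_3)=(2q,2q,-3q),\qquad \lambda=\frac{q^2+q}{3(q-1)},$$

$$\pi^l=a_le^1+\big(a_l|a_l|-a_l+(q-1)\lambda\big)\rho,\qquad l=1,2,3 .$$

The normal $\lambda e^0+\pi^l$ has $\alpha=a_l$ and $\omega=a_l|a_l|$, so it is admissible. Since $\sum a_l=q$ and $\sum a_l|a_l|=-q^2$, we have $\pi^1+\pi^2+\pi^3=qe^1$. We regard the $\pi^l$ as vectors of $R^d$.

*The model.* Choose $T\ge4(q+3\lambda)$ so large that $|\pi^lp|\le\lambda T/4$ on $Q$ for each $l$. Put $J=T-q-3\lambda$ and

$$F(s,p)=G(p)+\sum_{k=0}^{q-1}\Big[q(s-kT-p_1)_++\sum_{l=1}^3\big(\lambda(s-kT-T/2)+\pi^lp\big)_+\Big]+J\sum_{k=1}^{q-1}(s-kT)_+ .$$

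Fix $k\in\{0,\dots,q-1\}$ and let $\sigma=s-kT$. Replace every hinge of index less than $k$ by its argument. Drop every hinge of index greater than $k$, and also the three resetting hinges of index $k$. Each earlier bracket then has slope $q+3\lambda$ in $s$ and does not depend on $p$. Hence, for a constant $C_k$,

$$F(s,p)\ge C_k+kTs+H(\sigma,p)+J(-\sigma)_+,\tag{8}$$

where the last term is omitted if $k=0$. By the choice of $T$, equality holds when $p\in Q$ and $0\le\sigma\le T/4$.

Call a pair of numbers $(s^*,t^*)$ **tight** if some point with position $s^*$ minimizes $F(u)-t^*s$ to within $2\xi$. By (6), (7) and (8), the following pairs are tight:

$$\begin{array}{ll}(kT+p_1(\tau),\ kT+\tau),&0\le\tau\le q,\\ (kT+T/4,\ kT+q),&\\ (kT,\ kT-J),&k\ge1.\end{array}\tag{9}$$

The points $(\sigma,p)$ that show this are $u(\tau)$, $(T/4,p(q))$ and $(0,p(0))$ respectively. Adding the inequalities that define two tight pairs gives

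$$(s^*-s^{**})(t^*-t^{**})\ge-4\xi=-\eta^2/4.\tag{10}$$

List the numbers $kT+4\eta j$, for $0\le k<q$ and $0\le j\le\lfloor q^d/4\rfloor$, as

$$0=\theta_0<\theta_1<\dots<\theta_S .$$

Consecutive terms differ by at least $4\eta$. Also $S+1>q^n/4$, so $S\ge\lfloor q^n/4\rfloor$. Let $I=[0,\theta_S-3\eta]$.

*The point sets.* Take $F_1=F_2=F-2\eta s$, which is admissible of type $(q,\ d(q+2)+4q)$. By (6) and (8), $F_1(u)-ts$ is coercive in $u$ for both endpoints $t$ of $I$. Being affine in $t$, it is coercive uniformly for $t\in I$. Choose a cube $U$ such that

$$F_1(u)-ts>F_1(0)+1\qquad\text{for } t\in I,\ u\notin\operatorname{int}U.\tag{11}$$

Theorem 3.1 supplies sets with the stated number of points. Start at $(X(0),Y(0))$.

*One linear program.* Let $y$ be a convex combination of points $Y(v)$ whose positions lie in $I$, and let $t$ be the same combination of those positions. By (11) and Theorem 3.1, every reduced minimizer of $\langle\cdot,y\rangle$ has the form $X(u)$. Moreover $u$ minimizes $F_1(u)-ts$ to within $2\xi$, on $U$ and hence everywhere. Thus $(s,t+2\eta)$ is tight. We claim that

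$$s>t,\qquad\text{and}\qquad t\le\theta_j-3\eta\ \Rightarrow\ s\le\theta_j+\eta.\tag{12}$$

For the first claim, note that some pair in (9) has $t^*\le t+\eta$ and $s^*\ge t+\eta/2$:

- If $t+\eta\in[kT,kT+q]$, use the first kind, with $t^*=t+\eta$.
- If $t+\eta\in[kT+q,kT+T/4]$, use the second kind.
- If $t+\eta\in[kT+T/4,(k+1)T]$, use the third kind with index $k+1$. Here $t^*=kT+q+3\lambda\le kT+T/4$.

Since $t+2\eta-t^*\ge\eta$, (10) gives $s\ge s^*-\eta/4>t$.

For the second claim use the pair of the first kind with $t^*=\theta_j$. Since $t+2\eta\le t^*-\eta$, (10) gives $s\le s^*+\eta/4\le\theta_j+3\eta/4$.

*Counting steps.* Both starting positions are $0\le\theta_1-3\eta$. Since $\theta_j+\eta\le\theta_{j+1}-3\eta$, induction with (12) gives the following. After $i<S$ steps, every member of $\mathcal P$ is some $X(u)$ and every member of $\mathcal Q$ is some $Y(v)$, with positions in $[0,\theta_{i+1}-3\eta]\subset I$.

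Suppose that convex combinations $x$ and $y$ of these members form a stationary pair, and let $\bar s,\bar t$ be their mean positions. Every $X(u)$ that has positive weight in $x$ minimizes $\langle\cdot,y\rangle$. By (12), $\bar s>\bar t$. Exchanging the blocks gives $\bar t>\bar s$, a contradiction. So at least $S$ steps are needed. □

**Corollary 4.1 (Exact order)** *For fixed $n\ge3$, the largest number of linear programs solved by UBPA with exact subproblem solution, over all instances of (1) with at most $N$ points and all starting pairs, is $\Theta(N^n)$. For each $n\ge3$ there is a separable instance with $8n+14$ points and a starting pair for which this number is at least $2^{n-2}$.*

**Proof.** Combine Proposition 2.1 with Theorem 4.1, taking $q=\lfloor(N-4n+2)/(2n+8)\rfloor$ for the first statement and $q=2$ for the second. □

A descent method may overshoot the best reply, so the argument above does not apply to it. We use instead a single crossing, along which the objective is almost constant.

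**Theorem 4.2 (Lower bound for every pivot rule)** *Let $n\ge2$ and $q\ge2$ be integers. There are sets $\mathcal A,\mathcal B\subset R^n$ with $2(n-1)(q+2)+6$ points in all, only two of them in $\mathcal A$, in general position and separable by two parallel planes, and a starting pair from which every descent method takes at least $q^{n-1}/4-1$ steps.*

**Proof.** We may assume $q^d\ge5$. Let $\kappa=\eta^2/(8q)$ and apply Lemma 3.1 with $\xi=\kappa^2/10$. Take

$$f(u,v)=H(u)+H(v)-st+\tfrac12\eta(s-t)-\kappa(s+t).$$

This has the form (2), with functions of type $(1,\ d(q+2)+1)$. Let $I=[2\eta,q-2\eta]$. By (6) there is a cube $U\supset[0,q]^n$ such that $f>1$ whenever one argument has its position in $I$ and the other lies outside $\operatorname{int}U$.

Apply Theorem 3.1, and start at $(X(u),Y(u))$ with $u=u(q/2)$. By (7), $H(u)\le s^2/2+\xi$ there, so $f(u,u)\le2\xi$. Consequently $f\le4\xi$ at every pair $(X(u),Y(v))$ whose objective does not exceed the initial one.

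*Steps are short.* Let $t\in I$. Apply (6) to $v$ with $\tau=t$. Apply it to $u$ with $\tau=t\pm2\eta$, taking the sign of $s-t$. This gives

$$f(u,v)\ge(\tfrac32\eta-\kappa)|s-t|-\tfrac94\eta^2-2\kappa q-2\xi .$$

The same bound holds if $s\in I$ instead. Since $\kappa\le\eta/16$, in either case $f\le4\xi$ implies $|s-t|\le2\eta$.

Consider a step from an iterate $(X(u),Y(v))$ with $s,t\in I$. By the choice of $U$ and Theorem 3.1(b), it leads to some $(X(u'),Y(v'))$. We have $f(u',v)\le4\xi$ and $f(u,v')\le4\xi$, so $|s'-t|\le2\eta$ and $|t'-s|\le2\eta$. By induction, after $j\le(q^d-5)/4$ steps both positions are within $\eta/2+2\eta j$ of $q/2$, and so lie in $I$.

*No pair with both positions in $I$ is stationary.* The conjugate of $g$ is

$$g^*(s)=\max_{j\in\mathbb Z}\,(j\eta s-j^2\eta^2/2)=\tfrac12s^2-\tfrac12\operatorname{dist}(s,\eta\mathbb Z)^2 .$$

By (6), $H(u)\ge g^*(s)-\xi$ for $s\in I$. Let $\Gamma(s,\tau)=g^*(s)+g(\tau)-s\tau$, which is nonnegative. Explicitly,

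$$2\Gamma(s,\tau)=(s-\tau)^2+\eta^2/4-\operatorname{dist}(s,\eta\mathbb Z)^2-\operatorname{dist}(\tau-\eta/2,\eta\mathbb Z)^2 .$$

Hence $\Gamma(t,s+\eta/2)=\Gamma(s,t-\eta/2)$ for all $s,t$.

Suppose that $(X(u),Y(v))$ is stationary with $s,t\in I$, and put $\tau=t-\eta/2$. By Theorem 3.1(a), $u$ minimizes $H(u)-(\tau+\kappa)s$ on $U$ to within $2\xi$. Comparison with (7) gives $\Gamma(s,\tau+\kappa)\le4\xi$. The same argument for $v$ gives

$$\Gamma(s+\kappa,\tau)=\Gamma(t,s+\kappa+\eta/2)\le4\xi .$$

Therefore

$$8\xi\ge\Gamma(s,\tau+\kappa)+\Gamma(s+\kappa,\tau)=\Gamma(s,\tau)+\Gamma(s+\kappa,\tau+\kappa)+\kappa^2\ge10\xi,$$

a contradiction. The number of steps thus exceeds $(q^d-5)/4$. Being an integer, it is at least $q^d/4-1$. □

**Remark 4.1** *Neither example depends on degeneracy or on the way ties are broken. The proofs use only properties (a) and (b) of Theorem 3.1, which hold for an open set of data. If a starting pair of vertices is required, one exact iteration of UBPA provides it and lowers the bounds by at most two.*

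## 5 Conclusion

For fixed $n\ge3$, the worst-case cost of UBPA with exact subproblem solution has the order of the number of vertices of its polyhedron. Parallel updates, line searches and reoptimization over earlier solutions do not lower this order. Monotone partial minimization can lower it by at most one factor of $N$, and we do not know whether it does. In the plane our bounds for UBPA are $\Omega(N)$ and $O(N^2)$, because the resetting hinges need a third dimension. The examples use specially placed points and a chosen starting pair. They make no claim about the random test problems or the warm start of [3], or about the coupled program studied there.

## A A Polygonal Parabola from Few Hinges

We prove Lemma 3.1. The function below is a dual form of the sawtooth expansion of [11], with hinges tilted alternately as in [10]. Define

$$G_1(p_1)=\sum_{i=0}^{q-1}\big(p_1-i-\tfrac12\big)_+,$$

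$$G_d(p_1,\dots,p_d)=\sum_{i=0}^{q-1}\Big(p_1-i-\tfrac12-(-1)^i\big(p_2/q-\tfrac12\big)\Big)_++q^{-2}G_{d-1}(p_2,\dots,p_d).$$

Let $\phi$ be the even function of period 1 that equals $\mu(1-\mu)/2$ for $\mu\in[0,1]$. The interpolant of $\tau^2/2$ with mesh $q^{1-d}$ is

$$g_d(\tau)=\tau^2/2+q^{2-2d}\phi(q^{d-1}\tau).$$

**Lemma A.1 (Exact parabola)** *For $\tau\in[0,q]$ the maximum of $\tau p_1-G_d(p)$ is $g_d(\tau)$. It is attained at a point $p(\tau)\in[0,q]^d$ with $|p_1(\tau)-\tau|\le q^{1-d}/2$.*

**Proof.** Write $\tau=i+\mu$ with $i\in\{0,\dots,q-1\}$ and $\mu\in[0,1]$. Let $\mu_l$ be $1$, $\mu$ or $0$ according as $l<i$, $l=i$ or $l>i$. Then

$$\sum_l\mu_l=\tau,\qquad\sum_l\mu_l(l+\tfrac12)=\tau^2/2+\phi(\tau),\qquad \theta:=\sum_l(-1)^l\mu_l=\begin{cases}\mu,&i\text{ even},\\1-\mu,&i\text{ odd}.\end{cases}$$

Bound the $l$th hinge of the first sum from below by $\mu_l$ times its argument. For $d=1$ this gives the upper bound $g_1(\tau)$, with equality at $p_1=i+\frac12$. For $d>1$ it gives, by induction,

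$$\begin{aligned}\tau p_1-G_d(p)&\le\tau^2/2+\phi(\tau)-\theta/2+q^{-2}\big(q\theta p_2-G_{d-1}(p_2,\dots,p_d)\big)\\&\le\tau^2/2+\phi(\tau)-\theta/2+q^{-2}g_{d-1}(q\theta)=g_d(\tau).\end{aligned}$$

The last equality holds because $\theta\equiv\pm\tau\pmod1$ and $\phi(\tau)=\theta(1-\theta)/2$.

To attain the bound, take for $(p_2,\dots,p_d)$ the maximizer that belongs to $q\theta$, and put

$$p_1=i+\tfrac12+(-1)^i\big(p_2/q-\tfrac12\big).$$

Since $p_2\in[0,q]$, the $l$th hinge has its breakpoint, as a function of $p_1$, in $[l,l+1]$. Our $p_1$ is the $i$th breakpoint, so both inequalities become equalities. Finally,

$$|p_1-\tau|=|p_2-q\theta|/q\le q^{1-d}/2 .$$ □

**Proof of Lemma 3.1.** Add to $G_d$ the $2d$ hinges

$$q^{2-2j}(p_j-q)_+,\qquad q^{2-2j}(-p_j)_+,\qquad j=1,\dots,d,$$

and call the result $\hat G$. The added terms vanish on $Q$, and their sum is at least $\eta^2\operatorname{dist}(p,Q)$. By Lemma A.1,

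$$\hat G(p)-\tau p_1\ge-g(\tau)+\eta^2\operatorname{dist}(p,Q),$$

with equality at $p(\tau)$.

For $0<\delta<1/q$ set $\alpha(e^0)=0$, $\omega(e^0)=1-q$, and

$$\alpha(e^j)=q^{2j-2}\delta^{j-1},\qquad\omega(e^j)=q^{2j-2}\delta^{2j-2},\qquad j=1,\dots,d .$$

If $d\ge2$, these functionals are independent on the span of $e^1,e^2$. The normals $\pm q^{2-2j}e^j$ of $\hat G$ satisfy (3). Its other normals are $\nu=q^{2-2j}(e^j\pm e^{j+1}/q)$. For these $\alpha(\nu)>0$ and

$$\frac{\omega(\nu)}{\alpha(\nu)^2}=\frac{1\pm q\delta^2}{(1\pm q\delta)^2}.$$

Multiplying such a hinge by this positive ratio makes it admissible. Let $G$ be the resulting sum.

The ratios tend to 1 as $\delta\to0$, and $\hat G(p)$ is at most a constant times $1+\operatorname{dist}(p,Q)$. For small $\delta$, therefore,

$$|G(p)-\hat G(p)|\le\xi+\tfrac12\eta^2\operatorname{dist}(p,Q)\qquad\text{for all }p .$$

Both inequalities of the lemma follow. □
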